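# Tracking at Any Prescribed Rate by Smooth Adaptive Backstepping for Strict-Feedback Caputo Systems of Arbitrary Known Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study output tracking for single-input-single-output strict-feedback Caputo systems whose orders $\alpha_1,\dots,\alpha_n$ are arbitrary positive numbers. The orders and the input gain $g$ are known, the virtual control coefficients equal one, and the state is measured exactly. The smooth nonlinearities and a bounded matched disturbance are unknown. The reference is smooth and bounded, with a bounded Caputo derivative of order $\alpha_1+\dots+\alpha_n$.

We construct an adaptive backstepping controller that, from every initial condition, keeps the plant state, the controller state and the input bounded. After a preassigned time, the tracking error stays below any preassigned positive continuous function, however fast that function decays. The signal $g(x)u$ is infinitely differentiable in time, even for discontinuous disturbances. The controller averages past data over shrinking windows, so its feedback gain grows without bound. We also prove that the condition on the reference is necessary, and we characterize the smooth references that can be tracked asymptotically with bounded signals.

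## 1 Introduction

Fractional differential equations model processes with long memory, such as viscoelastic relaxation [2, 3]. Memory also complicates recursive controller design. Backstepping needs the derivative of each virtual control, and the Caputo derivative has no finite chain rule. The quadratic Lyapunov inequality that usually takes its place applies to orders up to one.

Several ways around the first difficulty have been proposed. Fuzzy approximation gives convergence to a neighbourhood of zero [4, 5]. A fractional tracking differentiator is used for incommensurate parametric systems in [6].

Our starting point is the work of Li, Wen and Zou [1]. They consider a common order $\alpha\in(0,1]$, known regressors with unknown constant coefficients, and a bounded matched disturbance. Their main theorem asserts global boundedness and asymptotic tracking under a smooth control law, with no rate. The design substitutes an integer-order chain rule expression for the fractional derivative of each virtual control, and takes the boundedness of the resulting error as given. Orders above one are left open there. Gallegos and Duarte-Mermoud [7] treat commensurate and incommensurate orders in $(0,2)$ by a linearizing form of backstepping, with adaptive and robust extensions.

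Fast convergence is a separate difficulty. For orders in $(0,1)$, a nontrivial solution of a Caputo system with a uniformly Lipschitz right-hand side cannot approach an equilibrium exponentially [8]. Prescribed rates have been considered for the synchronization of fractional chaotic systems [9].

For integer orders, error bounds can be assigned by funnel control [10] and prescribed performance control [11]. Funnels that shrink to zero appear in [12, 13]. In [13] they shrink at most exponentially, and the output derivatives are fed back. Recent work combines a funnel with asymptotic tracking by continuous input [14], or removes derivative measurements by input filters [15] or artificial delays [16]. These designs accommodate uncertain input gains, which we do not treat, but they concern integer-order plants.

This paper keeps the structure of the plant in [1] and strengthens its main theorem as follows.

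1. The orders may be any positive numbers, equal or not. This settles the extension proposed in [1] and goes past the range $(0,2)$ of [7]. No derivative of the state is measured.
2. The nonlinearities are unknown smooth functions of time and state, with no parametrization and no growth condition in the state. No bound on any closed-loop quantity is assumed.
3. The error decays at any prescribed rate, including superexponential rates, while the input remains bounded.
4. The signal $g(x)u$ is $C^\infty$ in time. Its derivative is bounded if the disturbance is eventually Lipschitz and the reference has one more bounded derivative.
5. Our condition on the smooth reference is necessary and sufficient. For $n=1$ it follows from the condition in [1]. For $n\ge2$ it involves a derivative of higher order, and Remark 4 shows that the condition in [1] is in general too weak for any controller.

We know of no earlier result that gives global tracking at a prescribed rate, with bounded input, for this class of systems.

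The design borrows three known ideas. Cancelling a lumped uncertainty by its recent past comes from time-delay control [17] and uncertainty and disturbance estimation [18]. The barrier and the stage-by-stage argument on a maximal interval follow [10, 11]. Mollifiers with variable step are a classical tool [19]. The new ingredients are an adaptive law for the averaging window and a regularity induction that bounds all virtual controls without a fractional chain rule.

Section 2 contains the analytic tools and the problem. Section 3 gives the controller and the theorems. Section 4 applies them to two examples, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

A *signal* is a locally bounded Borel function on $[0,\infty)$, extended by zero to negative times. *Smooth* means $C^\infty$, on $[0,\infty)$ in the case of signals. *Eventually* means on some half-line $[T,\infty)$. We write $\partial=d/dt$ and use $*$ for causal convolution. Constants $C,c>0$ may change from line to line.

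*Definition 1 [2]:* For $\alpha>0$ and $m=\lceil\alpha\rceil$, the fractional integral and the Caputo derivative are

$$I^\alpha h(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}h(\tau)\,d\tau,\qquad \mathcal D^\alpha h=I^{m-\alpha}\partial^m h,$$

where $I^0$ is the identity. As usual, the equation $\mathcal D^\alpha x=G$ is understood in the integral form

$$x=p+I^\alpha G,\qquad p(t)=\sum_{l<m}x^{(l)}(0)\frac{t^l}{l!}.\tag{1}$$

*Definition 2:* For $\gamma>0$, let $\Phi_\gamma(t)=e^{-t}t^{\gamma-1}/\Gamma(\gamma)$. The tempered integral is $J^\gamma h=\Phi_\gamma*h$, and $J^0$ is the identity.

These operators do not increase the supremum norm. They satisfy $J^\alpha J^\gamma=J^{\alpha+\gamma}$, and $(\partial+1)^mJ^mh=h$ almost everywhere for integers $m\ge0$.

*Definition 3:* Let $\gamma\ge0$.

- A signal belongs to $W^\gamma$ if it eventually equals $J^\gamma F$ for some bounded signal $F$.
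- Write $\gamma=m+\theta$ with $m$ an integer and $0\le\theta<1$. A signal belongs to $\mathcal C^\gamma$ if eventually its derivatives of orders $0,\dots,m$ are continuous and bounded and, when $\theta>0$, the $m$-th is uniformly $\theta$-Hölder.

Both classes are vector spaces. The class $W^0$ consists of the bounded signals, and $W^1$ of the bounded, eventually Lipschitz signals. The next lemma collects standard properties of fractional integrals (cf. [3]) in the form we need.

*Lemma 1:* Let $\alpha>0$ and $\gamma\ge0$.

(a) If $F$ is bounded on $[0,T)$, $T\le\infty$, then $J^\alpha F$ is uniformly Hölder there with exponent $\min\{\alpha,1\}$.

(b) If $0\le\gamma'<\gamma$, then $W^\gamma\subset W^{\gamma'}\cap\mathcal C^{\gamma'}$ and $\mathcal C^\gamma\subset W^{\gamma'}$.

(c) $J^\alpha W^\gamma\subset W^{\gamma+\alpha}$. Conversely, if $G$ is continuous on $[0,\infty)$ and $J^\alpha G\in W^{\gamma+\alpha}$, then $G\in W^\gamma$.

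(d) Let $f(t,\xi)$ be smooth, with $f$ and each partial derivative bounded on $[0,\infty)\times\Omega$ for every compact $\Omega$. If the components of $h$ lie in $W^\gamma$, then $f(\cdot,h)\in W^{\gamma'}$ for $0\le\gamma'<\gamma$.

*Proof:* (a) For $\alpha\ge1$ the kernel $\Phi_\alpha$ has bounded variation. For $\alpha<1$ it decreases on $(0,\infty)$, so $\|\Phi_\alpha(\cdot+s)-\Phi_\alpha\|_{L^1(\mathbb R)}=2\int_0^s\Phi_\alpha$. In both cases this norm is at most $Cs^{\min\{\alpha,1\}}$.

(b) The first inclusion follows from the semigroup law, part (a), and the identity $\partial J^\gamma F=J^{\gamma-1}F-J^\gamma F$ for $\gamma>1$.

For the second, let $h\in\mathcal C^\gamma$. After multiplication by a smooth step, we may assume that $h$ vanishes for $t\le1$ and satisfies its bounds on all of $\mathbb R$. Write $\gamma'=m+\theta$ with $0\le\theta<1$ and put $h_1=(\partial+1)^mh$. Then $h=J^mh_1$, and $h_1$ is bounded and Hölder with an exponent larger than $\theta$. This suffices if $\theta=0$. Otherwise the Marchaud-type expression

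$$F(t)=h_1(t)+\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty\big(h_1(t)-h_1(t-s)\big)e^{-s}s^{-1-\theta}ds$$

is bounded. Its Laplace transform at $\lambda>0$ is $(\lambda+1)^\theta$ times that of $h_1$. Hence $h_1=J^\theta F$.

(c) Every element of $W^\gamma$ has the form $J^\gamma F+h_0$, with $F$ bounded and $h_0$ bounded and compactly supported. Each derivative of $\Phi_\alpha$ is bounded on $[1,\infty)$, so $J^\alpha h_0$ lies in every class $\mathcal C^{l}$. With (b), this proves the inclusion.

For the converse, write $J^\alpha G=J^{\gamma+\alpha}F+h_0$ and apply $(\partial+1)^mJ^{m-\alpha}$, where $m=\lceil\alpha\rceil$. Then $G-J^\gamma F$ eventually agrees almost everywhere with a function whose derivatives of all orders are bounded. Since $G$ is continuous, $G\in W^\gamma$.

(d) Choose $\gamma''\in(\gamma',\gamma)$. The ordinary chain rule shows that composition with $f$ preserves $\mathcal C^{\gamma''}$. Now apply (b). ∎

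The next lemma rewrites a Caputo equation using integrable kernels.

*Lemma 2:* For each $\alpha>0$ there is a causal convolution operator $R_\alpha$ such that (a) and (b) hold. Statement (c) is a consequence.

(a) $R_\alpha h$ is Lipschitz on every interval $[0,T)$ on which $h$ is bounded, and $R_\alpha W^\gamma\subset W^{\gamma+1}$ for all $\gamma\ge0$.

(b) If (1) holds with $G$ locally bounded, then

$$x=J^\alpha G+R_\alpha x+\pi,\tag{2}$$

where $\pi$ depends only on $p$ and $\alpha$, and $\pi$ and all its derivatives are bounded on $[0,\infty)$.

(c) A smooth signal $r$ lies in $W^\alpha$ if and only if $r$ and $\mathcal D^\alpha r$ are bounded.

*Proof:* The numbers $\mu_l=(-1)^{l+1}\binom{\alpha}{l}=O(l^{-1-\alpha})$ are absolutely summable. Define

$$R_\alpha h=\sum_{l\ge1}\mu_lJ^lh=\kappa_\alpha*h,\qquad \kappa_\alpha=\sum_{l\ge1}\mu_l\Phi_l.$$

On $(0,\infty)$ we have $0\le\Phi_l\le1$ and $\Phi_l'=\Phi_{l-1}-\Phi_l$, with $\Phi_0=0$. Thus $\kappa_\alpha$ is integrable and has bounded derivatives of all orders.

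(a) We have $R_\alpha h=J^1\sum_l\mu_lJ^{l-1}h$. This gives the Lipschitz property and shows that $R_\alpha J^\gamma F\in W^{\gamma+1}$ for bounded $F$. If $h_0$ is bounded and compactly supported, then $\kappa_\alpha*h_0$ lies in every $\mathcal C^l$. The inclusion follows.

(b) The transfer function of $1-R_\alpha$ is $(\lambda/(\lambda+1))^\alpha$. Comparing Laplace transforms gives

$$(1-R_\alpha)I^\alpha=J^\alpha,\qquad (1-R_\alpha)\frac{t^l}{l!}=(1-R_{\alpha-l})J^l1\quad(0\le l<\alpha).$$

Apply $1-R_\alpha$ to (1) to obtain (2) with $\pi=(1-R_\alpha)p$. The function $J^l1$ has bounded derivatives of all orders. Convolution with $\kappa=\kappa_{\alpha-l}$ preserves this property, because $\partial(\kappa*h)=h(0)\kappa+\kappa*\partial h$.

(c) Apply (2) with $x=r$ and the continuous function $G=\mathcal D^\alpha r$. If $G$ is bounded, then $r\in W^\gamma$ implies $r\in W^{\min\{\alpha,\gamma+1\}}$. Iterating from $\gamma=0$ gives $r\in W^\alpha$. Conversely, $r\in W^\alpha$ gives $J^\alpha G\in W^\alpha$, so $G$ is bounded by Lemma 1(c). ∎

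*Definition 4:* Let $H(t)=0$ for $t\le0$, $H(t)=1$ for $t\ge1$, and

$$H(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\qquad(0<t<1).$$

This function is smooth and nondecreasing on $\mathbb R$, and $H(t)\ge e^{-1/t}$ for $t>0$. The kernel $K(s)=2H'(2s-1)$ is nonnegative, is supported in $[1/2,1]$ and has integral one. For a function $\varepsilon$ with values in $(0,1]$, set

$$M_\varepsilon h(t)=\int K(s)\,h\big(t-s\varepsilon(t)\big)\,ds=\int\frac1{\varepsilon(t)}K\Big(\frac{t-\tau}{\varepsilon(t)}\Big)h(\tau)\,d\tau.\tag{3}$$

A *scale* is a smooth nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$ each of whose derivatives is bounded.

If $\varepsilon$ is smooth, the second form of (3) shows that $M_\varepsilon h$ is smooth and vanishes near $t=0$, for every signal $h$.

*Lemma 3:*

(a) For every positive continuous $\psi$ on $[0,\infty)$ there is a scale $\rho\le\psi$ with $\rho(t)\to0$ and $|\rho^{(l)}|\le C_l\psi$ for all $l$.

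(b) If $\varepsilon$ is a scale, then $M_\varepsilon W^\gamma\subset W^\gamma$ for all $\gamma\ge0$.

(c) If $\varepsilon$ is a scale, $N$ is a positive integer and $|z|\le C\varepsilon^N$ on $[0,\infty)$, then $M_\varepsilon J^\alpha z\in\mathcal C^N$ for all $\alpha\ge0$.

*Proof:* (a) Put $\psi_*(t)=e^{-t}\min\{1,\min_{[0,t]}\psi\}$ and $\rho(t)=\int K(s)\psi_*(t+s)\,ds$. The function $\psi_*$ decreases, and derivatives of $\rho$ can be moved onto $K$. All the claims follow.

(b) The case $\gamma=0$ is clear. Since $M_\varepsilon$ looks back at most one time unit, it suffices to treat $J^\gamma F$ with $\gamma>0$ and $F$ bounded.

Fix $s\in[1/2,1]$ and let $\varphi(t)=t-s\varepsilon(t)$. Then $\varphi(0)<0$, $\varphi'\ge1$, and each derivative of $\varphi$ of positive order is bounded uniformly in $s$. A change of variable gives

$$(J^\gamma F)(\varphi(t))=\int_0^t\Phi_\gamma(t-\tau)A(t,\tau)\tilde F(\tau)\,d\tau,$$

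where $\tilde F=\varphi'\cdot(F\circ\varphi)$ is bounded and

$$A(t,\tau)=\Big(\int_0^1\varphi'\big(\tau+\theta(t-\tau)\big)d\theta\Big)^{\gamma-1}e^{s(\varepsilon(t)-\varepsilon(\tau))}.$$

The function $A$ and each of its $t$-derivatives are bounded uniformly in $s$ and $0\le\tau\le t$.

We now use the classical reduction for Abel equations. Choose an integer $m>\gamma$. By Fubini's theorem,

$$J^{m-\gamma}\big[(J^\gamma F)\circ\varphi\big](t)=\int_0^te^{-(t-\tau)}B(t,\tau)\tilde F(\tau)\,d\tau,\tag{4}$$

where

$$B(t,\tau)=\frac{(t-\tau)^{m-1}}{\Gamma(\gamma)\Gamma(m-\gamma)}\int_0^1\theta^{\gamma-1}(1-\theta)^{m-\gamma-1}A\big(\tau+\theta(t-\tau),\tau\big)\,d\theta.$$

At $t=\tau$, the derivative $\partial_t^lB$ vanishes for $l<m-1$ and equals $A(\tau,\tau)$ for $l=m-1$. Moreover $|\partial_t^mB|\le C(1+t-\tau)^{m-1}$. Taylor's formula in $t$, with integral remainder, shows that (4) equals $J^mF_s$, where

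$$F_s(t)=A(t,t)\tilde F(t)+\int_0^te^{-(t-\tau)}\partial_t^mB(t,\tau)\tilde F(\tau)\,d\tau.$$

This function is jointly measurable in $(s,t)$ and uniformly bounded. Since $J^{m-\gamma}$ is injective on continuous signals, $(J^\gamma F)\circ\varphi=J^\gamma F_s$. Hence $M_\varepsilon J^\gamma F=J^\gamma\int K(s)F_s\,ds\in W^\gamma$.

(c) Let $L$ be a Lipschitz constant of $\varepsilon$. Fix $t_0\ge2$ and put $\varepsilon_0=\varepsilon(t_0)$. Split $z=z^{\rm new}+z^{\rm old}$, where $z^{\rm new}=z\,\mathbf 1_{[t_0-2\varepsilon_0,\infty)}$. We bound the derivatives of order $l\le N$ at $t_0$, with constants independent of $t_0$.

First, $|J^\alpha z^{\rm new}|\le C(1+2L)^N\varepsilon_0^N$. At $t=t_0$, the $l$-th $t$-derivative of the kernel in the second form of (3) is at most $C\varepsilon_0^{-1-l}$. It is supported in an interval of length $\varepsilon_0/2$. So $z^{\rm new}$ contributes at most $C\varepsilon_0^{N-l}\le C$.

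If $\alpha=0$, then $z^{\rm old}$ contributes nothing. If $\alpha>0$, then $J^\alpha z^{\rm old}$ is smooth on $(t_0-2\varepsilon_0,\infty)$. For $\xi\in[t_0-\varepsilon_0,t_0]$ and $0\le\tau<t_0-2\varepsilon_0$,

$$\varepsilon(\tau)\le\varepsilon_0+L(t_0-\tau)\le(1+2L)(\xi-\tau).$$

Therefore

$$|\partial^lJ^\alpha z^{\rm old}(\xi)|\le C\int_0^\infty|\Phi_\alpha^{(l)}(s)|\,s^Nds<\infty\qquad(l\le N).$$

The chain rule in the first form of (3) completes the proof. ∎

### 2.2 Problem Formulation

The plant is

$$\begin{cases}\mathcal D^{\alpha_i}x_i=x_{i+1}+f_i(t,\bar x_i),& i=1,\dots,n-1,\\ \mathcal D^{\alpha_n}x_n=g(x)u+f_n(t,x)+d(t),\\ y=x_1,\end{cases}\tag{5}$$

where $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_n$ is measured. The orders $\alpha_i>0$ and the smooth, nowhere vanishing function $g$ are known. The functions $f_i$ and $d$ are unknown. For $\alpha_i>1$, the initial derivatives of $x_i$ in (1) are arbitrary and unknown as well. Put

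$$m_i=\lceil\alpha_i\rceil,\quad a_0=0,\quad a_i=\alpha_1+\dots+\alpha_i,\quad\beta=a_n,\quad\nu=\min\{1,\alpha_1,\dots,\alpha_n\}.$$

*Assumption 1:* The disturbance $d$ is a bounded signal. Each $f_i$ is smooth, and $f_i$ and each of its partial derivatives are bounded on $[0,\infty)\times\Omega$ for every compact $\Omega\subset\mathbb R^i$. None of these bounds is known.

*Remark 1:* Every smooth time-independent $f_i$ is allowed. The plant of [1] is the case $\alpha_i=\alpha\le1$, $f_i=\phi_i^{\mathrm T}(\bar x_i)\theta_i$. Unmatched disturbances and time-varying parameters are also allowed if they and all their derivatives are bounded.

The designer specifies a time $T_0>0$ and a positive continuous function $\psi$ on $[0,\infty)$. There are two objectives, for every initial condition: 1) the plant state, the controller state and the input are bounded; 2) $|y(t)-r(t)|<\psi(t)$ for $t\ge T_0$, and $y(t)-r(t)\to0$.

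*Assumption 2:* The reference $r$ is smooth, and $r$ and $\mathcal D^\beta r$ are bounded.

The controller will use the values of $r$ but none of its derivatives.

## 3 Adaptive Controller Design and Stability Analysis

### 3.1 Adaptive Controller Design

Choose integers $\ell>3/\nu$ and $N>\beta+1$. Choose a scale $\rho\le\psi$ that tends to zero, which exists by Lemma 3(a). Define the scales

$$\rho_1=\rho,\qquad\sigma_i=\rho_i^{\,\ell},\qquad\rho_{i+1}=\sigma_i^N.\tag{6}$$

Here $\rho_i$ is the accuracy demanded of stage $i$, and $\sigma_i$ is its nominal averaging window. We also use a cutoff and a barrier:

$$\omega(t)=1-H(t/T_0),\qquad b(q)=H(4q-1)\exp\big((1-q)^{-\ell}\big)\quad(0\le q<1).$$

Note that $b$ vanishes on $[0,1/4]$.

*Step 1:* Set $v_0=r$ and $c_1=x_1(0)-r(0)$. The first virtual control $v_1$ is given by the following equations with $i=1$. The virtual error is

$$z_i=x_i-v_{i-1}-c_i\omega.\tag{7}$$

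The averaging filter and the virtual control are

$$w_i=z_i+\eta_i,\qquad\eta_i=M_{\varepsilon_i}w_i,\qquad\varepsilon_i=\sigma_i/k_i,\tag{8}$$

$$v_i=-J^{m_i-\alpha_i}(\partial+1)^{m_i}\eta_i,\tag{9}$$

where $w_i=0$ at negative times. The adaptive law is

$$q_i(t)=\frac2{\rho_i(t)}\max_{0\le s\le1}\frac{|w_i(t)-w_i(t-s)|}{1+s/\varepsilon_i(t)},\tag{10}$$

$$k_i(t)=1+\int_0^tH(t-\tau)\,b\big(q_i(\tau)\big)\,d\tau.\tag{11}$$

*Step $i$ ($i=2,\dots,n-1$):* Set $c_i=x_i(0)$ and obtain $v_i$ from (7)–(11).

*Step $n$:* Obtain $v_n$ in the same way, with $c_n=x_n(0)$ if $n\ge2$, and apply

$$u=v_n/g(x).\tag{12}$$

A *closed-loop solution* consists of continuous functions $x_i,w_i,k_i$ that satisfy (5) and (7)–(12) with $q_i<1$.

Along such a solution, $k_i$ is nondecreasing. It is also smooth, since all derivatives of $H$ vanish at zero:

$$k_i^{(l)}=H^{(l)}*b(q_i)\qquad(l\ge1).\tag{13}$$

Hence $\eta_i$ is smooth and vanishes near $t=0$, and the same holds for $v_i$, $i\ge1$. In particular,

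$$J^{\alpha_i}v_i=-\eta_i,\qquad z_i(0)=w_i(0)=0.\tag{14}$$

*Remark 2:* No measured signal is differentiated. By (3) and (13), the derivatives in (9) fall on the known functions $K$, $H$ and $\sigma_i$. Thus $v_i(t)$ is an integral of past values of $w_i$ against a computable kernel. This kernel is a time-varying gain and is unbounded as $t\to\infty$, as is the slope of the smoothed sign function in [1]. There is no algebraic loop in (8), because $\eta_i(t)$ uses $w_i$ only up to time $t-\varepsilon_i(t)/2$.

*Remark 3:* The barrier acts on $q_i$ rather than on $|z_i|/\rho_i$. For a given $w_i$, shortening the window may increase $|z_i|$, but it never increases $q_i$. The proof relies on this monotonicity.

### 3.2 Main Result

*Theorem 1:* Let $\alpha_1,\dots,\alpha_n>0$ and let Assumptions 1 and 2 hold. For every initial condition, the closed loop (5), (7)–(12) has a unique solution on $[0,\infty)$, with the following properties.

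(i) The signals $x,u,z_i,w_i,\eta_i,v_i,k_i$ and $b(q_i)$ are bounded, and each $k_i$ is constant after a finite time.

(ii) For all $t\ge0$,

$$\big|y(t)-r(t)-\big(y(0)-r(0)\big)\omega(t)\big|<\rho(t)\le\psi(t).$$

In particular, $|y(t)-r(t)|<\psi(t)$ for $t\ge T_0$, and $y(t)-r(t)\to0$.

(iii) The signal $g(x)u$ is $C^\infty$ on $[0,\infty)$. If, in addition, $d$ is eventually Lipschitz and $\mathcal D^{\beta+1}r$ is bounded, then $\partial[g(x)u]$ is bounded on $[0,\infty)$.

The proof uses one more lemma, which concerns the plant alone. Write $x_{n+1}=g(x)u$. Let $F_i(t)=f_i(t,\bar x_i(t))$ for $i<n$, and $F_n(t)=f_n(t,x(t))+d(t)$. By Lemma 2(b),

$$x_i=J^{\alpha_i}x_{i+1}+h_i,\qquad h_i=J^{\alpha_i}F_i+R_{\alpha_i}x_i+\pi_i.\tag{15}$$

Divide each of the intervals $[a_0,a_1],\dots,[a_{n-1},a_n],[\beta,\beta+1]$ into equal parts of length in $(\nu/3,\nu/2]$. For an interval of length $\lambda\ge\nu$, taking $\lceil2\lambda/\nu\rceil$ parts does this. Call the division points, including the endpoints, *levels*. For a level $\gamma$, consider the statement

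$$P(\gamma):\qquad x_i\in W^{\gamma-a_{i-1}}\ \text{ for every } i\le n \text{ with } a_{i-1}\le\gamma.$$

*Lemma 4:* Under Assumption 1, let $x$ solve (5) on $[0,\infty)$ for a locally bounded input. Let $\gamma<\gamma'$ be consecutive levels and suppose that $P(\gamma)$ holds. If $\gamma'>\beta$, suppose also that $d\in W^1$. Let $j\le n$ be the largest index with $a_{j-1}\le\gamma$, and put $\gamma_i=\gamma'-a_{i-1}$. Then:

(a) $h_i\in W^{\gamma_i}$ for all $i\le j$;

(b) if $x_j\in W^{\gamma_j}$, then $x_i\in W^{\gamma_i}$ for all $i\le j$.

*Proof:* (a) By $P(\gamma)$, all components of $\bar x_i$ lie in $W^{\gamma-a_{i-1}}$. Thus $F_i$ is bounded. Since $\gamma'-\gamma<1$, Lemma 2 gives $R_{\alpha_i}x_i+\pi_i\in W^{\gamma_i}$.

If $\gamma_i\le\alpha_i$, then $J^{\alpha_i}F_i\in W^{\alpha_i}\subset W^{\gamma_i}$. Otherwise $0<\gamma_i-\alpha_i<\gamma-a_{i-1}$, because $\gamma'-\gamma<\alpha_i$. Lemma 1(d) then gives $f_i(\cdot,\bar x_i)\in W^{\gamma_i-\alpha_i}$. For $i=n$ this case occurs only if $\gamma'>\beta$, and then $d\in W^1\subset W^{\gamma_n-\alpha_n}$. Hence $F_i\in W^{\gamma_i-\alpha_i}$, and $J^{\alpha_i}F_i\in W^{\gamma_i}$.

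(b) Since $\gamma_{i+1}+\alpha_i=\gamma_i$, this follows from (15) and (a) for $i=j-1,\dots,1$. ∎

*Proof of Theorem 1:* We first record three relations valid along any solution. Set $z_{n+1}=0$ and $c_{n+1}=0$, so that $x_{i+1}=v_i+z_{i+1}+c_{i+1}\omega$ for all $i\le n$. Substitute this into (15) and use (14). The term $J^{\alpha_i}v_i$ cancels $\eta_i$, which leaves

$$w_i=J^{\alpha_i}z_{i+1}+\chi_i,\qquad\chi_i=h_i-v_{i-1}+c_{i+1}J^{\alpha_i}\omega-c_i\omega.\tag{16}$$

Next, $z_i=w_i-M_{\varepsilon_i}w_i$. So (3) and (10) give

$$|z_i(t)|\le\max_{0\le s\le\varepsilon_i(t)}|w_i(t)-w_i(t-s)|\le\rho_i(t)q_i(t)<\rho_i(t).\tag{17}$$

Finally, suppose that $w_i$ is $\mu$-Hölder on $[t-1,t]$ with constant $C$, where $0<\mu\le1$. The inequality $s^\mu/(1+s/\varepsilon)\le\varepsilon^\mu$ gives

$$q_i(t)\le2C\,\varepsilon_i(t)^\mu/\rho_i(t).\tag{18}$$

**Part 1: local existence and uniqueness.** Suppose that a solution is given on $[0,t_0]$. The case $t_0=0$ is included, with $k_i(0)=1$ and $q_i(0)=0$.

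On $[t_0,t_0+\delta]$, take as unknowns the continuous extensions of $x$ and of functions $k_{i,l}$ that stand for $k_i^{(l)}$, $0\le l\le m_i$. Require that $k_{i,0}\ge1$ and that all unknowns stay within $\delta_0$ of their values at $t_0$. For small $\delta$, we have $t-\varepsilon_i(t)/2\le t_0$ on this interval. By (3), $\eta_i(t)$ and its formal derivatives up to order $m_i$ are then smooth functions of $t,k_{i,0}(t),\dots,k_{i,m_i}(t)$, determined by the known past of $w_i$.

Consequently $v_i,z_i,w_i,q_i$ are continuous in time. They depend causally on the unknowns, and this dependence is Lipschitz in the supremum norm, uniformly in small $\delta$. Choosing first $\delta_0$ and then $\delta$ small keeps every $q_i$ below a constant less than one.

The integral form of (5), together with (11) and (13), now maps this closed set of unknowns into itself for small $\delta$. Its Lipschitz constant is $O(\delta^\nu)$, so it is a contraction. At the fixed point, (11) and (13) give $k_{i,l}=\partial^lk_{i,0}$. Thus the solution extends uniquely past $t_0$. Let $[0,T)$ be its maximal interval.

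**Part 2: global existence.** Suppose that $T<\infty$. We show by induction on $i$ that, on $[0,T)$:

- $x_i$ is bounded and $w_i$ is uniformly $\nu$-Hölder;
- $\sup q_i<1$;
- $k_i$, $\eta_i$ and $v_i$ have bounded derivatives of all orders.

Assume this for all smaller indices. Then $v_{i-1}$ is Lipschitz on $[0,T)$, which also holds for $v_0=r$. By (7) and (17), $x_i$ is bounded, and hence so is $F_i$. The signal $z_{i+1}$ is bounded by (17). Equations (15) and (16), with Lemmas 1(a) and 2, show that $w_i$ is uniformly $\nu$-Hölder on $[0,T)$. Since $w_i(0)=0$, it extends to a $\nu$-Hölder function on $(-\infty,T]$.

By (18), $q_i\le Ck_i^{-\nu}$ on $[0,T)$. If $k_i(t)\to\infty$ as $t\to T$, then $q_i\to0$. In that case $b(q_i)$ is bounded, and (11) bounds $k_i$, a contradiction. Therefore $k_i$ increases to a finite limit $k^*$.

Define $\bar q$ by (10) with $\varepsilon_i$ replaced by $\sigma_i/k^*$. Then $\bar q\le q_i$ on $[0,T)$, the function $\bar q$ is $\nu$-Hölder on $[0,T]$, and $q_i(t)\to\bar q(T)\le1$ as $t\to T$. If $\bar q(T)=1$, then

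$$0<1-q_i(T-s)\le1-\bar q(T-s)\le Cs^\nu.$$

Monotone convergence in (11) then gives, for some small $s_0>0$,

$$k^*\ge\int_0^{s_0}H(s)\,b\big(q_i(T-s)\big)\,ds\ge\int_0^{s_0}\exp\big(-s^{-1}+cs^{-\nu\ell}\big)\,ds=\infty,$$

because $\nu\ell>3$. This is impossible, so $\sup q_i<1$ and $b(q_i)$ is bounded.

By (13), every derivative of $k_i$ is bounded. Also $\varepsilon_i\ge\sigma_i(T)/k^*>0$. By (3) and (9), every derivative of $\eta_i$ and $v_i$ is bounded. This completes the induction.

The solution therefore extends continuously to $[0,T]$ with $q_i(T)<1$. Part 1 continues it further, contradicting maximality. Thus $T=\infty$. Statement (ii) is now (17) for $i=1$, and $g(x)u=v_n$ is smooth.

**Part 3: bounds on the half-line.** We prove $P(\gamma)$ for successive levels. The statement $P(0)$ holds because $x_1=r+z_1+c_1\omega$ is bounded. Let $\gamma<\gamma'\le\beta$ be consecutive levels, assume $P(\gamma)$, and use the notation of Lemma 4. Note that $\nu/3<\gamma_i<N$ for $i\le j$.

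We claim that, for $i=1,\dots,j$,

$$v_{i-1},\ \chi_i,\ \eta_i\in W^{\gamma_i},\qquad k_i\text{ is eventually constant}.\tag{19}$$

For $i=1$, Assumption 2 and Lemma 2(c) give $v_0=r\in W^\beta\subset W^{\gamma_1}$. Now suppose that $v_{i-1}\in W^{\gamma_i}$ for some $i\le j$. Since $\omega$ has compact support, Lemma 4(a) gives $\chi_i\in W^{\gamma_i}$. As $z_{i+1}$ is bounded, (16) yields

$$w_i\in W^{\min\{\alpha_i,\gamma_i\}}\subset\mathcal C^{\nu/3}.$$

By (6) and (18), for large $t$,

$$q_i(t)\le C\rho_i(t)^{\ell\nu/3-1}\longrightarrow0.$$

So $b(q_i)$ vanishes eventually. One time unit later, $k_i$ equals a constant $k_i^\infty$.

The function $\varepsilon=\sigma_i/k_i^\infty$ is a scale, and eventually

$$\eta_i=M_\varepsilon J^{\alpha_i}z_{i+1}+M_\varepsilon\chi_i.$$

By (6) and (17), $|z_{i+1}|\le\sigma_i^N=(k_i^\infty)^N\varepsilon^N$. Lemma 3(c) puts the first term in $\mathcal C^N\subset W^{\gamma_i}$. Lemma 3(b) puts the second in $W^{\gamma_i}$. Hence $\eta_i\in W^{\gamma_i}$. By (14) and Lemma 1(c),

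$$v_i\in W^{\gamma'-a_i}\qquad\text{whenever }a_i\le\gamma'.\tag{20}$$

For $i<j$ this says that $v_i\in W^{\gamma_{i+1}}$, so the argument continues with $i+1$. This proves (19).

We next show that $x_j\in W^{\gamma_j}$. If $j<n$, then $\gamma_j\le\alpha_j$, so $J^{\alpha_j}z_{j+1}\in W^{\gamma_j}$. If $j=n$, this term is zero. In both cases (16) and (19) give

$$x_j=w_j-\eta_j+v_{j-1}+c_j\omega\in W^{\gamma_j}.$$

Lemma 4(b) now gives $x_i\in W^{\gamma_i}$ for all $i\le j$. The statement $P(\gamma')$ has a further requirement only when $\gamma'=a_j$ and $j<n$, namely that $x_{j+1}$ be bounded. In that case $v_j$ is bounded by (20), and hence so is $x_{j+1}=v_j+z_{j+1}+c_{j+1}\omega$. Thus $P(\gamma')$ holds.

After finitely many steps we reach $\gamma'=\beta$, where $j=n$. That step shows that $x$ and all $w_i,\eta_i,v_i,k_i$ are bounded. Each $b(q_i)$ is continuous and vanishes eventually. Since $g$ is continuous and nowhere zero, $u=v_n/g(x)$ is bounded. This proves (i).

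**Part 4: the rate of change of the input.** Under the additional hypotheses of (iii), $d\in W^1$, and $r\in W^{\beta+1}$ by Lemma 2(c). The induction step of Part 3 then applies to the levels in $(\beta,\beta+1]$ as well. Indeed, there $j=n$, Lemma 4 is available, $r\in W^{\gamma_1}$, and $\gamma_i\le\beta+1<N$. At the last level, (20) gives $v_n\in W^1$. A smooth and eventually Lipschitz signal has a bounded derivative on $[0,\infty)$. ∎

The next theorem shows that Assumption 2 and the positivity of $\psi$ are both needed. A *bounded response* is a solution of (5) on $[0,\infty)$ for which $x$ and $u$ are bounded. Its input may be chosen with full knowledge of the plant and of the future.

*Theorem 2:* Fix a plant (5) satisfying Assumption 1, an initial condition, and a smooth reference $r$.

(a) Assumption 2 holds if and only if, for every positive continuous $\psi$, some bounded response satisfies $|y-r|\le\psi$ eventually.

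(b) Some bounded response satisfies $y-r\to0$ if and only if $r-r_1\to0$ for some $r_1$ satisfying Assumption 2. In that case the controller of Theorem 1, run with $r_1$, produces such a response.

(c) If a continuous input gives $y=r$ on $(T,\infty)$, then $d$ agrees almost everywhere on $(T,\infty)$ with a continuous function. In particular, exact tracking by a continuous input is impossible when $d$ is a square wave.

*Proof:* We first show that every bounded response has $y\in W^\beta$. The statement $P(0)$ is clear. Assume $P(\gamma)$ and let $\gamma'\le\beta$ be the next level. Then $\gamma_j\le\alpha_j$ and $x_{j+1}$ is bounded. By (15) and Lemma 4(a), $x_j\in W^{\gamma_j}$. Lemma 4(b) and the boundedness of $x$ give $P(\gamma')$. Thus $P(\beta)$ holds, and $y\in W^\beta$.

(a) Theorem 1 gives one direction. For the other, put

$$S(t)=1+\max_{l\le N+1}\ \max_{[0,t]}|r^{(l)}|.$$

By Lemma 3(a), there is a scale $\varepsilon$ with $|\varepsilon^{(l)}|\le C_l/S$ for all $l\ge0$. For $t\ge1$,

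$$r(t)-M_\varepsilon r(t)=\varepsilon(t)\int K(s)\int_0^sr'\big(t-\theta\varepsilon(t)\big)\,d\theta\,ds.$$

The double integral and its first $N$ derivatives are at most $CS(t)$ in absolute value. By the Leibniz rule, $r-M_\varepsilon r\in\mathcal C^N$.

Take a bounded response for $\psi=\varepsilon^N$. Then $|r-y|\le C\varepsilon^N$ on $[0,\infty)$, so $M_\varepsilon(r-y)\in\mathcal C^N$ by Lemma 3(c). Also $M_\varepsilon y\in W^\beta$ by Lemma 3(b). Hence

$$r=(r-M_\varepsilon r)+M_\varepsilon(r-y)+M_\varepsilon y\in W^\beta.$$

By Lemma 2(c), this is Assumption 2.

(b) Sufficiency follows from Theorem 1. For necessity, let $r_1=M_\rho y$, where $\rho$ is a scale tending to zero. Then $r_1$ is smooth and lies in $W^\beta$, so it satisfies Assumption 2. Since $y$ is uniformly continuous, $r_1-y\to0$.

(c) Let $G_i$ be the right-hand side of the $i$-th equation of (5), and let $p_i$ be its initial polynomial. Then $I^{m_i}G_i=I^{m_i-\alpha_i}(x_i-p_i)$. Suppose that $x_i$ is smooth on $(T,\infty)$. Splitting $x_i-p_i$ with a smooth cutoff shows that its fractional integral is smooth there too. So $G_i$ agrees almost everywhere there with a smooth function.

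Starting from $x_1=r$, it follows successively that $x_2,\dots,x_n$ are smooth on $(T,\infty)$. The identity $d=G_n-g(x)u-f_n$ gives the claim. ∎

*Remark 4:* In [1], $r$ and $\mathcal D^\alpha r$ are assumed to be smooth and bounded. If this is meant to bound all derivatives of $r$, then Assumption 2 follows from Lemmas 1(b) and 2(c). If it is read literally, no controller can deliver the conclusion of [1, Theorem 1] for all such references when $\alpha\le1<n\alpha$.

To see this, let $\Delta(t)=\operatorname{dist}(t,2\mathbb Z)$ for $t\ge0$, and let $r=M_\rho\Delta$ with a scale $\rho\to0$. Then $r$ is smooth, vanishes near zero and lies in $W^1\subset W^\alpha$. So $r$ and $\mathcal D^\alpha r$ are smooth and bounded, and $r-\Delta\to0$. Every bounded response has $y\in W^{n\alpha}\subset\mathcal C^{1+\theta}$ for some $\theta\in(0,1)$. Hence, for large integers $l$ and $0<s<1$,

$$|y(2l+s)-2y(2l)+y(2l-s)|\le Cs^{1+\theta}.$$

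If $y-r\to0$, the left side tends to $2s$ as $l\to\infty$. This is a contradiction for small $s$.

## 4 Examples

We apply Theorem 1 to the two plants used in [1]. The statements below are consequences of the theorem, and no numerical simulation is reported.

### 4.1 A Second-Order System

Take $n=2$, $\alpha_1=\alpha_2=0.95$, $g=1$ and

$$f_1=-0.4x_1^2,\qquad f_2=-0.1x_2+\frac{x_2-0.5x_1^2}{1+x_1^4},\qquad d=\sin t+\cos t+2\,\mathrm U(t-15),$$

where $\mathrm U$ is the unit step. The reference $r=\sin(t/2)$ lies in every $W^\gamma$, and $d$ is Lipschitz for $t>15$.

We may take $\ell=4$ and $N=3$. For $\psi=\rho=e^{-\lambda t}$ with any $\lambda>0$, formula (6) gives

$$\sigma_1=e^{-4\lambda t},\qquad\rho_2=e^{-12\lambda t},\qquad\sigma_2=e^{-48\lambda t}.$$

The controller uses neither $f_1$ nor $f_2$. From every initial state, it gives $|y(t)-r(t)|<e^{-\lambda t}$ for $t\ge T_0$. The input is $C^\infty$, including at the jump time $t=15$, and both $u$ and $\dot u$ are bounded.

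### 4.2 A Third-Order System with Orders Above One

Take $g=1$ and the Chua–Hartley nonlinearities

$$f_1=\tfrac{10}7(x_1-x_1^3),\qquad f_2=10x_1-x_2,\qquad f_3=-\tfrac{100}7x_2,$$

with $d=0.5\sin2t+3\,\mathrm U(t-10)$ and $r=0$. Replace the common order $0.98$ of [1] by $(\alpha_1,\alpha_2,\alpha_3)=(0.98,\sqrt2,2.5)$. These orders lie outside the ranges of [1] and [7].

The choices $\ell=4$, $N=6$ and $\psi=\rho=e^{-t^2}$ are admissible. Theorem 1 gives $|y(t)|<e^{-t^2}$ for $t\ge T_0$, with $x$, $u$ and $\dot u$ bounded. This holds for every $x(0)$ and for all values of the unmeasured data $\dot x_2(0)$, $\dot x_3(0)$ and $\ddot x_3(0)$.

## 5 Conclusion

For the strict-feedback Caputo systems (5), with arbitrary known positive orders and known input gain, global tracking at any prescribed rate is possible with bounded input. Neither the nonlinearities nor the disturbance bound need be known, and $g(x)u$ is smooth in time. A smooth reference can be tracked at every rate exactly when it is bounded together with its Caputo derivative of the total order.

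The controller stores past data and relies on exact measurements. Its windows shrink quickly, and the exponents in (6) have not been optimized. We make no claim about measurement noise, uncertain orders or an uncertain input gain, which remain to be studied for this design.
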